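\documentclass[11pt, a4paper]{article}
\usepackage{fullpage}
\usepackage{amsmath,amssymb,amsthm,mathtools,cite}
\usepackage{hyperref}
\hypersetup{hidelinks}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{claim}[theorem]{Claim}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{question}[theorem]{Question}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\bF}{\mathbf{F}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\rO}{\mathrm{O}}
\DeclareMathOperator{\pf}{pf}

\title{Constructing an Exact Matching in Matrix Multiplication Time}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle
\thispagestyle{empty}

\begin{abstract}
Let $A,A'$ be $n\times n$ alternating matrices whose entries are polynomials of bounded degree in $y$, and suppose that $y^k$ appears in $\pf(A+A')$.
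Then $y^k$ also appears in the product of the Pfaffians of two complementary principal submatrices, one of $A$ and one of $A'$.
We show that, given $\det(A+A')$, such a pair can be found deterministically in $\rO(n^\omega)$ field operations, where $\omega>2$ is an exponent of matrix multiplication.

Sato and Yamaguchi gave a randomized algorithm that determines all the weights of perfect matchings in a $0/1$-weighted graph on $n$ vertices in $\rO(n^\omega)$ field operations.
Constructing a matching of one such weight took $\rO(n^{\omega+1})$ operations in the worst case, and they asked whether $\rO(n^\omega)$ is possible.
We answer this affirmatively: for any one weight that the randomized test reports, a perfect matching of that weight can be constructed deterministically in $\rO(n^\omega)$ field operations.
The method extends to integer weights between $0$ and $W$, with an extra factor of $W\log^3(2W)$, and to exact linear matroid parity.
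It also yields randomized $\rO(n^\omega)$-time constructions of a shortest perfect packing of Mader's $\cS$-paths and of a shortest cycle through three specified vertices, both for unit edge lengths.
\end{abstract}

\newpage
\pagenumbering{roman}
\tableofcontents
\newpage
\pagenumbering{arabic}

\section{Introduction}
We measure running time by the number of operations in a field $\bF$, and fix a constant $\omega$ with $2<\omega\le3$ such that $\rO(n^\omega)$ operations suffice to multiply two $n\times n$ matrices over $\bF$.
One may take $\omega=2.371339$~\cite{ADWXXZ2025}, and a recent preprint~\cite{OpenAI-MM} allows any $\omega>9/4$ over the complex numbers.

In the \emph{exact matching problem} of Papadimitriou and Yannakakis~\cite{PY1982}, we are given an integer $k$ and a \emph{$0/1$-weighted graph}, that is, a graph whose edges have weight $0$ or $1$.
The goal is a perfect matching of total weight exactly $k$, and we call $k$ \emph{feasible} if there is one.
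Mulmuley, Vazirani, and Vazirani~\cite{MVV1987} solved the problem in randomized polynomial time.
On the deterministic side, recent preprints give a polynomial-time algorithm for bipartite graphs~\cite{Du2026} and a subexponential-time algorithm for general graphs~\cite{Goel2026}.
This paper concerns the running time of randomized algorithms.

Without the weight constraint, it has long been known that the algebraic approach finds a solution as quickly as it detects one.

\begin{theorem}[Mucha and Sankowski~\cite{MS2004}; Harvey~\cite{Harvey2009}]\label{thm:MS}
If a graph on $n$ vertices has a perfect matching, then one can be found with high probability in $\rO(n^\omega)$ field operations.
\end{theorem}

Cygan, Gabow, and Sankowski~\cite{CGS2015} obtained a counterpart, up to logarithmic factors, for minimum-weight perfect matching with small integer weights.
Faster algorithms for unweighted matching have recently been announced~\cite{LLZ2026,OpenAI-Matching}.
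None of these handles an exact weight constraint, for which the best bounds known to us are the following.

\begin{theorem}[Sato and Yamaguchi~{\cite[Theorem~1.3]{SY2025}}]\label{thm:SY}
All the feasible weights of a $0/1$-weighted graph on $n$ vertices can be determined with high probability in $\rO(n^\omega)$ field operations.
For each weight $k$ so reported, a randomized algorithm constructs a perfect matching of weight $k$ in $\rO(n^{\omega}\cdot\min\{n,\,1+\min\{k,\frac n2-k\}\log n\})$ field operations.
\end{theorem}

Thus construction is slower than decision by a factor of $n$ in the worst case.
Sato and Yamaguchi~\cite[Question~3.1]{SY2025} asked for a construction that is faster or deterministic, and proposed three targets of increasing strength:
(1) $\rO(n^{\omega+1})$ for all feasible $k$ together,
(2) $\rO(n^\omega)$ for a single $k$, and
(3) $\rO(n^\omega)$ for all feasible $k$ together.

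\subsection{Our Result}
We remove the factor of $n$, and we remove the randomness from the construction.

\begin{theorem}\label{thm:main}
Fix a constant $c>0$.
Let $G$ be a $0/1$-weighted graph on $n$ vertices, and let $\bF$ be any field with at least $n^{c+2}$ elements.
In $\rO(n^\omega)$ field operations, a randomized test reports a set of feasible weights, which contains all of them with probability at least $1-n^{-c}$.
For each reported weight $k$, a perfect matching of weight exactly $k$ can then be constructed deterministically in $\rO(n^\omega)$ field operations.
\end{theorem}

The test is that of Theorem~\ref{thm:SY}, and our contribution is the last sentence.
It attains target~(2), with no logarithmic factor, and hence also target~(1).
We do not attain target~(3), and the test remains randomized.
A bound below $n^\omega$ for a single $k$ would give an equally fast algorithm for detecting a triangle in a graph (Remark~\ref{rem:triangle}).

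Let us outline the proof.
After random evaluation, the Tutte matrix of $G$ takes the form $A_0+yA_1$, and $k$ is reported when $y^k$ appears in its Pfaffian.
As in~\cite{SY2025}, we visit the vertices one by one and commit each of them to a weight-$0$ edge or to a weight-$1$ edge, so that the coefficient of $y^k$ stays nonzero.
Each of the $n$ steps needs a new determinant polynomial, which is computed from scratch in~\cite{SY2025}.
The algorithms behind Theorem~\ref{thm:MS} avoid such recomputation by recursively maintaining submatrices of the inverse.
Here, however, the entries of the inverse are rational functions of degree up to $n$, and handling them explicitly costs a factor of $n$ again.

We instead arrange that a commitment changes only three columns of a matrix.
While a group of $t$ vertices is being processed, we annihilate the columns of all other vertices by polynomial kernel bases.
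This leaves a matrix of size $\rO(t)$, whose determinant agrees with the original one up to a factor that does not depend on the commitments inside the group.
The factor is never computed, because only ratios of determinants are needed.
Crucially, the \emph{sum} of the row degrees of the small matrix is still $\rO(n)$, whatever commitments have been made.
The group can therefore be halved in $\rO(t^\omega\cdot\frac nt\log^3\frac{2n}t)$ operations.
There are $\frac nt$ groups of size $t$, and the total over all sizes is $\rO(n^\omega)$ because $\omega>2$.

The ingredients have the following origins.
Halving a polynomial matrix by a kernel basis is the basic step of the determinant algorithms of Giorgi, Jeannerod, and Villard~\cite{GJV2003}, Labahn, Neiger, and Zhou~\cite{LNZ2017}, and Neiger and Pernet~\cite{NP2021}.
We use the kernel algorithm and degree bound of Zhou, Labahn, and Storjohann~\cite{ZLS2012}, with the cost analysis of~\cite{NP2021}.
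Exploiting advance knowledge of where a matrix will be updated is familiar for matrices over a field~\cite{MS2004,Harvey2009,BNS2019}.
For characteristic polynomials, the dynamic algorithm of Frandsen and Sankowski~\cite{FS2011} spends at least quadratic time per rank-one update, and hence at least cubic time on $n$ updates.
What we add is a way to run the kernel recursion on columns that are chosen adaptively, and its use for splitting a Pfaffian (Theorem~\ref{thm:split}).

The splitting theorem applies to entries of any degree, which allows larger weights.

\begin{theorem}\label{thm:weighted}
Theorem~\ref{thm:main} holds for integer edge weights in $\{0,1,\dots,W\}$, where $W\ge1$, provided that $\bF$ has at least $n^{c+2}W$ elements and both time bounds are replaced by $\rO(n^\omega W\log^3(2W))$.
\end{theorem}

It also removes the self-reduction overhead from the other problems treated in~\cite{SY2025}.

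\begin{theorem}[Informal; see Theorem~\ref{thm:LMP}]\label{thm:LMP-informal}
Consider a $0/1$-weighted linear matroid parity instance given by an $r\times2m$ matrix over a sufficiently large field.
If it has a parity base of a specified weight, then one can be found with high probability in $\rO(mr^{\omega-1})$ field operations.
\end{theorem}

\begin{theorem}[Informal; see Theorem~\ref{thm:Mader}]\label{thm:Mader-informal}
In a graph on $n$ vertices, a perfect packing of $\cS$-paths with the fewest edges can be found, if one exists, with high probability in $\rO(n^\omega)$ field operations.
\end{theorem}

\begin{corollary}\label{cor:cycle}
In a simple undirected graph on $n$ vertices, a cycle with the fewest edges through three specified vertices can be found, if one exists, with high probability in $\rO(n^\omega)$ field operations.
\end{corollary}

For the first of these problems, the worst-case total in~\cite{SY2025} is $\rO(mr^{\omega-1}+r^\omega\min\{m,r\log m\})$.
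For the other two, it is $\rO(n^{\omega+1})$.

\subsection{Organization}
Section~\ref{sec:pre} states the tools from computer algebra and recalls the randomized test.
Section~\ref{sec:main} proves the splitting theorem and derives Theorems~\ref{thm:main} and~\ref{thm:weighted}.
Section~\ref{sec:LMP} treats linear matroid parity and its two applications.

\section{Preliminaries}\label{sec:pre}
\subsection{Polynomials and Matrices}
We write $\equiv$ for equality of polynomials or rational functions, and $[y^k]f$ for the coefficient of $y^k$ in $f$.
The degree of a polynomial matrix is the largest degree of an entry.
For $d\ge1$, let
\[\Lambda(d)\coloneqq d\log_2^3(2d).\]
Note that $\Lambda(1)=1$, $\Lambda(2d)\ge2\Lambda(d)$, and $\Lambda(dd')\le\Lambda(d)\Lambda(d')$.

The following facts hold over every field; see~\cite{CK1991,GG2013}.
For polynomials of degree at most $d$, multiplication, division with remainder, and the substitutions $y\mapsto y\pm1$ take $\rO(\Lambda(d))$ operations.
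Two $n\times n$ matrices of degree at most $d$ can be multiplied in $\rO(n^\omega\Lambda(d))$ operations.
The determinant of an $n\times n$ matrix over $\bF$ takes $\rO(n^\omega)$ operations.
The bounds quoted below from~\cite{NP2021} are stated there in terms of a function $\mathsf M'(d)$, which is $\rO(\Lambda(d))$ when the multiplication algorithm of~\cite{CK1991} is used.

A square polynomial matrix is \emph{row reduced} if the following matrix over $\bF$ is nonsingular: in each row, take the coefficients of the highest power of the indeterminate occurring in that row.

\begin{theorem}[Neiger and Pernet~{\cite[Theorem~1.2]{NP2021}}]\label{thm:NP}
The determinant of a row reduced $n\times n$ matrix of degree at most $d$ can be computed deterministically in $\rO(n^\omega\Lambda(d))$ field operations.
\end{theorem}

For $d=1$, the next lemma is the key observation of~\cite[Lemma~2.4]{SY2025}.

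\begin{lemma}\label{lem:det}
Let $A\in\bF[y]^{n\times n}$ have degree at most $d$, and suppose that $A(1)$ is nonsingular.
Then $\det A$ can be computed deterministically in $\rO(n^\omega\Lambda(d))$ field operations.
\end{lemma}

\begin{proof}
The matrix $z^dA(1+z^{-1})$ is polynomial in $z$ of degree $d$, and its coefficient of $z^d$ is $A(1)$.
It is thus row reduced, and Theorem~\ref{thm:NP} gives its determinant $z^{nd}\det A(1+z^{-1})$.
The changes of variable cost $\rO(n^2\Lambda(d)+\Lambda(nd))$ operations.
\end{proof}

We also need matrices whose rows have very different degrees.
A tuple $s\in\mathbb Z_{\ge0}^m$ \emph{bounds} a polynomial matrix with $m$ rows if, for every $j$, all entries in the $j$-th row have degree at most $s_j$.
Let $|s|\coloneqq\sum_js_j$.
For a matrix $N$ with $m$ columns and no zero row, define the tuple $\deg_sN$ by
\[(\deg_sN)_i\coloneqq\max_j\,(\deg N_{i,j}+s_j).\]

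\begin{theorem}[Zhou, Labahn, and Storjohann~\cite{ZLS2012}; Neiger and Pernet~{\cite[Section~2.5]{NP2021}}]\label{thm:kernel}
Let $m$ be even, and let $H\in\bF[y]^{m\times m/2}$ have rank $\frac m2$.
Suppose that $s$ bounds $H$ and that $|s|\le m\delta$ for an integer $\delta\ge1$.
In $\rO(m^\omega\Lambda(\delta))$ field operations, one can deterministically compute $N\in\bF[y]^{m/2\times m}$ of rank $\frac m2$ such that
\[NH\equiv O\qquad\text{and}\qquad|\deg_sN|\le|s|.\]
\end{theorem}

Here $N$ is an $s$-reduced basis of the left kernel of $H$.
The algorithm and the degree inequality are from~\cite{ZLS2012}, and the cost bound without a factor of $\log m$ is from~\cite{NP2021}.
The same papers treat unbalanced products, for which we include a short proof.

\begin{lemma}\label{lem:product}
Let $N\in\bF[y]^{p\times m}$ have no zero row and let $H\in\bF[y]^{m\times q}$, where $p,q=\rO(m)$.
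Suppose that $s$ bounds $H$, let $s'\coloneqq\deg_sN$, and suppose that $|s|,|s'|\le m\delta$ for an integer $\delta\ge1$.
Then $s'$ bounds $NH$, and $NH$ can be computed in $\rO(m^\omega\Lambda(\delta))$ field operations.
\end{lemma}

\begin{proof}
The first assertion follows from the definitions.
Write the $j$-th row of $H$ as $\sum_{a=0}^{\lfloor s_j/\delta\rfloor}y^{a\delta}\bar H_{(j,a)}$, where each row $\bar H_{(j,a)}$ has degree less than $\delta$.
These rows form a matrix $\bar H$ with at most $2m$ rows.
We have $NH\equiv\tilde N\bar H$, where $\tilde N_{i,(j,a)}\coloneqq y^{a\delta}N_{i,j}$.
Since $a\delta\le s_j$, the tuple $s'$ bounds $\tilde N$.
Cutting the rows of $\tilde N$ in the same way gives a matrix $\bar N$ of degree less than $\delta$ with at most $p+m$ rows.
The product $\bar N\bar H$ takes $\rO(m^\omega\Lambda(\delta))$ operations, and $NH$ is assembled from its rows in $\rO(m^2\delta)$ operations.
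\end{proof}

A square matrix $A$ is \emph{alternating} if $A^\top=-A$ and its diagonal is zero.
Its \emph{Pfaffian} $\pf A$ is the signed sum, over all partitions of the index set into pairs $\{u,v\}$ with $u<v$, of the products of the entries $A_{u,v}$.
In particular, it is $1$ for the empty matrix and $0$ for a matrix of odd order.
We have $(\pf A)^2\equiv\det A$, so alternating matrices over $\bF[y]$ with equal determinants have equal Pfaffians up to sign.
We write $A[S]$ for the principal submatrix on $S$, and $\oplus$ for the block-diagonal sum.
For vectors $a$ and $b$, let $a\wedge b\coloneqq ab^\top-ba^\top$.

We only need to know which coefficients of a Pfaffian are nonzero, and this requires no square roots in $\bF$.

\begin{lemma}\label{lem:support}
Given $g\in\bF[y]$ of degree at most $D$ such that $g\equiv h^2$ for an unknown $h\in\bF[y]$, the set $\{\,k\mid[y^k]h\ne0\,\}$ can be computed deterministically in $\rO(\Lambda(D))$ field operations.
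\end{lemma}

\begin{proof}
In characteristic $2$, we have $[y^{2k}]g=([y^k]h)^2$.
In other characteristics, assume $g\not\equiv0$ and write $h\equiv ay^ju$ with $a\in\bF\setminus\{0\}$ and $u(0)=1$.
The lowest term of $g$ is $a^2y^{2j}$, so we obtain $j$ and $u^2$ from $g$.
Now $u$ is the unique square root of $u^2$ in $\bF[[y]]$ with constant term $1$.
Newton iteration~\cite[Chapter~9]{GG2013} computes it modulo $y^{D+1}$ in $\rO(\Lambda(D))$ operations.
\end{proof}

\subsection{Matching and the Randomized Test}\label{sec:test}
Let $G=(V,E)$ be a loopless graph with weights $w\colon E\to\{0,1,\dots,W\}$, where $n=|V|$ is even and parallel edges have distinct weights.
Fix an order on $V$, and let $\mathbf 1_v\in\bF^V$ be the unit vector of $v$.
With an indeterminate $x_e$ for each edge, the weighted \emph{Tutte matrix}~\cite{Tutte1947,MVV1987} is
\[T(G,w)\coloneqq\sum_{e=\{u,v\}\in E,\ u<v}x_e\,y^{w(e)}\,(\mathbf 1_u\wedge\mathbf 1_v).\]
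Its Pfaffian has one term $\pm y^{w(M)}\prod_{e\in M}x_e$ for each perfect matching $M$.
Hence $k$ is feasible if and only if $[y^k]\pf T(G,w)\not\equiv0$.

The test of~\cite{SY2025}, stated for general $W$ and $\bF$, runs as follows.
Fix a finite set $\Gamma\subseteq\bF$ with $|\Gamma|\ge n^{c+2}W$.
Replace the indeterminates $x_e$ by independent uniform elements of $\Gamma$, and let $A(y)$ be the resulting matrix.
If $A(1)$ is singular, report nothing.
Otherwise, compute $\det A(y)$ by Lemma~\ref{lem:det}, and use Lemma~\ref{lem:support} to report every $k$ with $[y^k]\pf A(y)\ne0$.

\begin{lemma}\label{lem:test}
The test takes $\rO(n^\omega\Lambda(W))$ field operations and reports only feasible weights.
It reports all of them with probability at least $1-n^{-c}$.
\end{lemma}

\begin{proof}
Only the probability needs an argument, and we may assume that $G$ has a perfect matching.
Consider the coefficients $[y^k]\pf T(G,w)$ for feasible $k$, together with the value of $\pf T(G,w)$ at $y=1$.
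These are at most $\frac{nW}2+2$ nonzero polynomials of degree $\frac n2$ in the $x_e$.
By the Schwartz--Zippel lemma~\cite{Schwartz1980,Zippel1979}, each vanishes with probability at most $\frac{n}{2|\Gamma|}$.
The total is at most $n^2W/|\Gamma|\le n^{-c}$.
\end{proof}

\section{An $\rO(n^\omega)$-Time Construction of an Exact Matching}\label{sec:main}
All our constructions are applications of the following theorem.

\begin{theorem}[Splitting a Pfaffian]\label{thm:split}
Let $\bF$ be any field, and let $A,A'\in\bF[y]^{V\times V}$ be alternating matrices of degree at most $d$, where $d\ge1$ and $|V|=n\ge2$.
Suppose that we are given $\det(A+A')$ and an integer $k$ with $[y^k]\pf(A+A')\ne0$.
In $\rO(n^\omega\Lambda(d))$ field operations, one can deterministically find $S\subseteq V$ such that
\[[y^k]\bigl(\pf A[V\setminus S]\cdot\pf A'[S]\bigr)\ne0,\]
together with the polynomial $\det A[V\setminus S]\cdot\det A'[S]$.
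\end{theorem}

That such a set exists is a consequence of the classical expansion of the Pfaffian of a sum; the point is the running time.
Sections~\ref{sec:switch}--\ref{sec:recursion} prove the theorem, and Sections~\ref{sec:matching} and~\ref{sec:weights} apply it.

The hypothesis implies that $n$ is even, and we may assume that $n$ is a power of two.
Indeed, we can append blocks $\left(\begin{smallmatrix}0&1\\-1&0\end{smallmatrix}\right)$ to $A$ and zero blocks to $A'$.
This at most doubles $n$ and does not change $\pf(A+A')$.
No new index can belong to a solution $S$, since its row in $A'$ is zero.

\subsection{A Matrix with One Switch per Vertex}\label{sec:switch}
A \emph{state} is a vector $\sigma\in\{*,0,1\}^V$.
The values $\sigma_v=0$ and $\sigma_v=1$ assign $v$ to $A$ and to $A'$, respectively, and $\sigma_v=*$ leaves it undecided.
Let
\[(p_v,q_v)\coloneqq\begin{cases}(1,1)&\text{if }\sigma_v=*,\\(0,1)&\text{if }\sigma_v=0,\\(1,0)&\text{if }\sigma_v=1,\end{cases}\]
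and let $P$ and $Q$ be the diagonal matrices with entries $p_v$ and $q_v$.
Define an alternating matrix of order $3n$ by
\[B(\sigma)\coloneqq\begin{pmatrix}A&O&P\\O&A'&-Q\\-P&Q&O\end{pmatrix}.\]
The indices of $v$ in the three blocks are denoted by $v^0$, $v^1$, and $\hat v$.
We write $\sigma[v\leftarrow a]$ for the state obtained by setting $\sigma_v$ to $a$, and use the same notation for sets of vertices.

\begin{lemma}\label{lem:switch}
The matrices $B(\sigma)$ have the following properties.
\begin{enumerate}
\setlength{\itemsep}{0.5mm}
\item The columns $v^0,v^1,\hat v$ depend on $\sigma$ only through $\sigma_v$.
\item $\det B(*,\dots,*)\equiv\det(A+A')$.
\item If $\sigma_v=*$, then $\pf B(\sigma)\equiv\pf B(\sigma[v\leftarrow0])+\pf B(\sigma[v\leftarrow1])$.
\item If $\sigma\in\{0,1\}^V$ and $S=\{\,v\mid\sigma_v=1\,\}$, then $\pf B(\sigma)\equiv\pm\pf A[V\setminus S]\cdot\pf A'[S]$.
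\end{enumerate}
\end{lemma}

\begin{proof}
Property~1 holds because $P$ and $Q$ are diagonal.

For property~2, we have $P=Q=I$.
Adding the second block row to the first, and then the second block column to the first, gives
\[\begin{pmatrix}A+A'&A'&O\\A'&A'&-I\\O&I&O\end{pmatrix}.\]
The lower right $2n\times2n$ block has determinant $1$ and inverse $\left(\begin{smallmatrix}O&I\\-I&A'\end{smallmatrix}\right)$.
The upper left block of this inverse is zero, so the Schur complement is $A+A'$.

In any nonzero term of $\pf B(\sigma)$, the index $\hat v$ is paired either with $v^0$, contributing $\pm p_v$, or with $v^1$, contributing $\pm q_v$.
These two parameters occur nowhere else.
Thus the Pfaffian is a linear form in $(p_v,q_v)$, which gives property~3.

In the situation of property~4, $\hat v$ must be paired with $v^0$ if $v\in S$, and with $v^1$ otherwise.
Removing these pairs leaves the matrix $A[V\setminus S]\oplus A'[S]$.
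\end{proof}

It therefore suffices to decide the vertices one at a time while keeping $[y^k]\pf B(\sigma)\ne0$, which property~3 always allows.
Our task is to supply the $\rO(n)$ determinants that guide these decisions.

\subsection{Eliminating Half of the Switches}\label{sec:eliminate}
A \emph{column system} $\cC$ on an ordered set $X$ of size $t$ consists of matrices
\[C_v^a\in\bF[y]^{3t\times3}\qquad(v\in X,\ a\in\{*,0,1\}).\]
For $\pi\in\{*,0,1\}^X$, let $\cC(\pi)$ be the $3t\times3t$ matrix obtained by placing the blocks $C_v^{\pi_v}$ side by side.
A tuple $s$ \emph{bounds} $\cC$ if it bounds every $C_v^a$.
By property~1 of Lemma~\ref{lem:switch}, the matrices $B(\sigma)$ form a column system on $V$, once their rows and columns are grouped by vertex.
It is bounded by $(d,\dots,d)$.

\begin{lemma}\label{lem:eliminate}
Let $\cC$ be a column system on $X$ with $|X|=t$.
Suppose that it is bounded by $s$, where $|s|\le3t\delta$ for an integer $\delta\ge1$.
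Let $X=X'\mathbin{\dot\cup}X''$ with $|X'|=|X''|$, and let $\tau\in\{*,0,1\}^{X''}$ be such that $\det\cC(\pi,\tau)\not\equiv0$ for some $\pi\in\{*,0,1\}^{X'}$.
In $\rO(t^\omega\Lambda(\delta))$ field operations, one can deterministically compute a column system $\cC'$ on $X'$ and a tuple $s'$ bounding it such that
\begin{enumerate}
\setlength{\itemsep}{0.5mm}
\item $|s'|\le|s|$, and
\item for some nonzero $\rho\in\bF(y)$, we have $\det\cC(\pi,\tau)\equiv\rho\cdot\det\cC'(\pi)$ for all $\pi\in\{*,0,1\}^{X'}$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $H$ be the $3t\times\frac{3t}2$ matrix formed by the blocks $C_v^{\tau_v}$ $(v\in X'')$.
It is bounded by $s$, and it has full column rank because its columns occur in a nonsingular matrix.
Compute $N$ by Theorem~\ref{thm:kernel}, and put $s'\coloneqq\deg_sN$, so that $|s'|\le|s|$.
Let $\cC'$ consist of the matrices $NC_v^a$ $(v\in X',\ a\in\{*,0,1\})$.
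By Lemma~\ref{lem:product}, they are bounded by $s'$, and a single product computes all of them within the stated time.

Since $N$ has full row rank, there is a matrix $N'$ over $\bF(y)$ such that $U\coloneqq\left(\begin{smallmatrix}N\\N'\end{smallmatrix}\right)$ is square and nonsingular.
Let $C_\pi$ be the matrix formed by the blocks $C_v^{\pi_v}$ $(v\in X')$.
Then
\[U\cdot\begin{pmatrix}C_\pi&H\end{pmatrix}\equiv\begin{pmatrix}\cC'(\pi)&O\\N'C_\pi&N'H\end{pmatrix}.\]
The matrix $\begin{pmatrix}C_\pi&H\end{pmatrix}$ differs from $\cC(\pi,\tau)$ by a column permutation that does not depend on $\pi$.
Hence the required identity holds with $\rho\coloneqq\pm\det(N'H)/\det U$.
Its left-hand side is nonzero for some $\pi$, so $\rho\not\equiv0$.
\end{proof}

No genericity is assumed in this lemma.
This matters, since $\tau$ will be determined by the earlier decisions of the algorithm.

\subsection{Recursive Self Reduction}\label{sec:recursion}
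We now prove Theorem~\ref{thm:split}.
Let $D\coloneqq3nd$.
The algorithm stores a state $\sigma$ and a polynomial $g$ globally, and maintains the invariant
\begin{equation}\label{eq:global}
g\equiv\det B(\sigma)\qquad\text{and}\qquad[y^k]\pf B(\sigma)\ne0.
\end{equation}
In particular, $g\not\equiv0$.
Initially $\sigma=(*,\dots,*)$ and $g\equiv\det(A+A')$, which satisfy~\eqref{eq:global} by property~2 of Lemma~\ref{lem:switch}.

The procedure $\textsc{Fix}(X,\cC,s)$ below decides all vertices of a set $X\subseteq V$ whose size is a power of two.
A call is \emph{valid} if, when it is made, \eqref{eq:global} holds, $\sigma_v=*$ for all $v\in X$, $\cC$ is a column system on $X$ bounded by $s$ with $|s|\le D$, and there is a nonzero $\rho\in\bF(y)$ such that
\begin{equation}\label{eq:local}
\det B(\sigma[X\leftarrow\pi])\equiv\rho\cdot\det\cC(\pi)\qquad\text{for all }\pi\in\{*,0,1\}^X.
\end{equation}
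The initial call takes $X=V$, the system formed by the matrices $B(\sigma)$, and $s=(d,\dots,d)$.
It is valid with $\rho=1$.

\paragraph{Procedure $\textsc{Fix}(X,\cC,s)$.}
\begin{enumerate}
\setlength{\itemsep}{0.5mm}
\item If $X=\{v\}$, compute
\[g_a\coloneqq g\cdot\det\cC(a)\,/\det\cC(*)\qquad(a=0,1).\]
Use Lemma~\ref{lem:support} to test whether $y^k$ appears in a square root of $g_0$.
If it does, set $(\sigma_v,g)\leftarrow(0,g_0)$; otherwise set $(\sigma_v,g)\leftarrow(1,g_1)$.
Return.
\item Divide $X$ into two halves $X_1$ and $X_2$.
\item Apply Lemma~\ref{lem:eliminate} to $\cC$ with $X''=X_2$ and $\tau=(*,\dots,*)$, obtaining $(\cC_1,s^{(1)})$.
Call $\textsc{Fix}(X_1,\cC_1,s^{(1)})$.
\item Apply Lemma~\ref{lem:eliminate} to $\cC$ with $X''=X_1$, where $\tau$ is the restriction to $X_1$ of the state after Step~3, obtaining $(\cC_2,s^{(2)})$.
Call $\textsc{Fix}(X_2,\cC_2,s^{(2)})$.
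\end{enumerate}

\begin{claim}\label{cl:correct}
A valid call makes only valid calls and changes $\sigma$ only on $X$.
When it returns, \eqref{eq:global} holds and $\sigma_v\in\{0,1\}$ for all $v\in X$.
\end{claim}

\begin{proof}
We use induction on $|X|$.
Let $X=\{v\}$.
By~\eqref{eq:global} and~\eqref{eq:local}, we have $\rho\cdot\det\cC(*)\equiv g\not\equiv0$.
Thus the division is defined, and
\[g_a\equiv\rho\cdot\det\cC(a)\equiv\det B(\sigma[v\leftarrow a])\equiv\bigl(\pf B(\sigma[v\leftarrow a])\bigr)^2.\]
Step~1 therefore tests whether $[y^k]\pf B(\sigma[v\leftarrow0])\ne0$.
If this fails, property~3 of Lemma~\ref{lem:switch} gives $[y^k]\pf B(\sigma[v\leftarrow1])\ne0$.
In both cases, \eqref{eq:global} is preserved.

Let $|X|\ge2$.
In Step~3, \eqref{eq:global} and~\eqref{eq:local} give $\det\cC(*,\dots,*)\not\equiv0$, so Lemma~\ref{lem:eliminate} applies.
Combining its identity with~\eqref{eq:local} gives~\eqref{eq:local} for $(X_1,\cC_1)$, and $|s^{(1)}|\le|s|\le D$.
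The first recursive call is thus valid.
By induction, it preserves~\eqref{eq:global} and changes $\sigma$ only on $X_1$.

Since $\sigma$ has not changed outside $X$, equation~\eqref{eq:local} still holds for $(X,\cC)$ with the same $\rho$.
Taking $\pi$ to be the current restriction of $\sigma$ to $X$, we obtain $\det\cC(\pi)\equiv g/\rho\not\equiv0$.
Hence Lemma~\ref{lem:eliminate} applies in Step~4, and the second recursive call is valid for the same reason as the first.
The induction hypothesis for that call completes the proof.
\end{proof}

When the initial call returns, $\sigma\in\{0,1\}^V$.
By~\eqref{eq:global} and property~4 of Lemma~\ref{lem:switch}, the set $S=\{\,v\mid\sigma_v=1\,\}$ and the polynomial $g$ are the required output.

It remains to count operations.
There are $2^j$ calls at depth $j$, each with $|X|=t=n/2^j$.
As $D=3t\cdot2^jd$, Lemma~\ref{lem:eliminate} applies to them with $\delta=2^jd$.
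Using $\Lambda(2^jd)\le2^j(j+1)^3\Lambda(d)$, the total cost of the eliminations is, up to a constant factor,
\[\sum_{j=0}^{\log_2n-1}2^j\Bigl(\frac n{2^j}\Bigr)^\omega\Lambda(2^jd)\ \le\ n^\omega\Lambda(d)\sum_{j\ge0}\frac{(j+1)^3}{2^{(\omega-2)j}}\ =\ \rO(n^\omega\Lambda(d)).\]
In Step~1, the polynomial $g$ and the $3\times3$ determinants $\det\cC(a)$ have degree at most $D$, so the step costs $\rO(\Lambda(D))$.
It is executed $n$ times, for a total of $\rO(n^2\log^3(2n)\,\Lambda(d))$, which is also $\rO(n^\omega\Lambda(d))$.
This proves Theorem~\ref{thm:split}.

\subsection{From a Splitting to a Matching}\label{sec:matching}
After splitting, two unweighted matching problems remain.
Theorem~\ref{thm:MS} would solve them, but Theorem~\ref{thm:split} gives a short solution that is deterministic for every nonsingular matrix.

\begin{lemma}\label{lem:finish}
Given a nonsingular alternating matrix $T\in\bF^{V\times V}$ with $|V|=n$, one can deterministically partition $V$ into pairs $\{u,v\}$ with $T_{u,v}\ne0$ in $\rO(n^\omega)$ field operations.
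\end{lemma}

\begin{proof}
The case $n\le2$ is trivial.
Given any decomposition $T=A+A'$ into alternating matrices over $\bF$, we can compute $\det T$ and apply Theorem~\ref{thm:split} with $k=0$ and $d=1$.
In $\rO(n^\omega)$ operations, this yields $S$ such that $A[V\setminus S]$ and $A'[S]$ are nonsingular.

Suppose first that $T$ is \emph{bipartite}, that is, $T[X]=O$ and $T[V\setminus X]=O$ for a given set $X$.
Nonsingularity implies $|X|=\frac n2$.
Divide $X$ into $X_1$ and $X_2$ as evenly as possible.
Let $A$ retain the entries of $T$ in the rows and columns of $X_1$, and let $A'$ retain those of $X_2$.
A nonsingular matrix has no zero row, so the resulting set $S$ satisfies $S\cap X=X_2$.
Thus $A[V\setminus S]=T[V\setminus S]$ and $A'[S]=T[S]$ are nonsingular bipartite matrices of orders $2|X_1|$ and $2|X_2|$.
Recursing on both costs $\rO(n^\omega)$ in total, since $\omega>1$.

In general, divide $V$ into halves $V_1$ and $V_2$, and take $A\coloneqq T[V_1]\oplus T[V_2]$ and $A'\coloneqq T-A$.
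Then $A'[S]$ is nonsingular and bipartite, and is handled as above.
The matrices $T[V_1\setminus S]$ and $T[V_2\setminus S]$ are nonsingular and of order at most $\frac n2$, and we recurse on them.
The total cost is again $\rO(n^\omega)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Run the test of Section~\ref{sec:test} with $W=1$; its guarantees are given by Lemma~\ref{lem:test}.
The evaluated matrix is $A_0+yA_1$, where every nonzero entry of $A_i$ comes from an edge of weight $i$.
If $k$ is reported, then $[y^k]\pf(A_0+yA_1)\ne0$, and the test has computed $\det(A_0+yA_1)$.
Theorem~\ref{thm:split}, applied to $A_0$ and $yA_1$, finds $S$ with
\[[y^k]\Bigl(y^{|S|/2}\cdot\pf A_0[V\setminus S]\cdot\pf A_1[S]\Bigr)\ne0.\]
Hence $|S|=2k$, and both $A_0[V\setminus S]$ and $A_1[S]$ are nonsingular.
By Lemma~\ref{lem:finish}, we match $V\setminus S$ by edges of weight $0$ and $S$ by edges of weight $1$.
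The union is a perfect matching of weight $k$.
Every step after the test is deterministic and takes $\rO(n^\omega)$ operations.
\end{proof}

\begin{remark}\label{rem:triangle}
The following standard reduction shows that the case $k=3$ already contains triangle detection.
Given a simple graph, create vertices $v^+$ and $v^-$ for each vertex $v$, joined by an edge of weight $0$.
For each edge $\{u,v\}$, add the edges $\{u^+,v^-\}$ and $\{v^+,u^-\}$ with weight $1$.
A perfect matching is then a permutation that sends each vertex to itself or to a neighbor, and its weight is the number of vertices moved.
Weight $3$ is therefore feasible if and only if the given graph has a triangle.
\end{remark}

Applying Theorem~\ref{thm:main} to every reported weight takes $\rO(n^{\omega+1})$ operations.
Different values of $k$ may lead to different decisions early in the recursion, and we do not know how to share the work among them.
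The strongest target of~\cite{SY2025} thus remains open.

\begin{question}
Can perfect matchings of all feasible weights be constructed in $\rO(n^\omega)$ field operations in total, or at least in $\rO(n^3)$?
\end{question}

\subsection{Larger Weights}\label{sec:weights}
For general $W$, we determine the weight of the matching edge at every vertex bit by bit, starting from the most significant bit.

\begin{proof}[Proof of Theorem~\ref{thm:weighted}]
The test is covered by Lemma~\ref{lem:test}.
Let $k$ be a reported weight.
We maintain an alternating matrix $\hat A\in\bF[y]^{V\times V}$ of degree less than $2^h$, its determinant, and integers $b(v)$ $(v\in V)$ with sum $b(V)$, subject to two conditions:
\begin{enumerate}
\setlength{\itemsep}{0.5mm}
\item if $[y^j]\hat A_{u,v}\ne0$, then $b(u)=b(v)$ and $G$ has an edge $\{u,v\}$ of weight $b(u)+j$;
\item $[y^{k-b(V)/2}]\pf\hat A\ne0$.
\end{enumerate}
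Initially, $\hat A$ is the matrix $A(y)$ of the test, $b$ is zero, and $h=\lceil\log_2(W+1)\rceil$.

If $h\ge1$, put $p\coloneqq2^{h-1}$ and write $\hat A\equiv A_{\mathrm{lo}}+y^pA_{\mathrm{hi}}$, where both matrices are alternating and of degree less than $p$.
Apply Theorem~\ref{thm:split} to $A_{\mathrm{lo}}$ and $y^pA_{\mathrm{hi}}$ with the exponent $k-b(V)/2$, obtaining $S$.
Replace $\hat A$ by $A_{\mathrm{lo}}[V\setminus S]\oplus A_{\mathrm{hi}}[S]$, add $p$ to $b(v)$ for each $v\in S$, and decrease $h$ by one.
Condition~1 is preserved by construction.
Condition~2 is preserved because $\pf(y^pA_{\mathrm{hi}})[S]\equiv y^{p|S|/2}\pf A_{\mathrm{hi}}[S]$.
The new determinant is the polynomial returned by Theorem~\ref{thm:split}, divided by $y^{p|S|}$.

When $h=0$, the matrix $\hat A$ is constant.
Condition~2 says that it is nonsingular and that $k=b(V)/2$.
By condition~1, the pairs found by Lemma~\ref{lem:finish} give a perfect matching of weight $b(V)/2=k$.
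The total cost is $\sum_h\rO(n^\omega\Lambda(2^h))=\rO(n^\omega\Lambda(W))$.
\end{proof}

\section{Extension to Linear Matroid Parity}\label{sec:LMP}
\subsection{Exact Linear Matroid Parity}
An instance consists of a matrix $Z\in\bF^{r\times2m}$ whose columns are grouped into $m$ pairs, called \emph{lines}.
Let $L$ be the set of lines, and let $z_{\ell,1},z_{\ell,2}$ be the columns of $\ell\in L$.
A \emph{parity base} is a set $B$ of $\frac r2$ lines whose columns form a nonsingular matrix $Z[B]$.
We assume that $r\ge2$ is even and that $m\ge\frac r2$.
Each line has a weight $w(\ell)\in\{0,1,\dots,W\}$, and $k$ is \emph{feasible} if some parity base has total weight $k$.
The role of the Tutte matrix is played by the following identity.

\begin{theorem}[Lov\'asz~\cite{Lovasz1979}; Camerini, Galbiati, and Maffioli~\cite{CGM1992}]\label{thm:CGM}
For indeterminates $x_\ell$ $(\ell\in L)$,
\[\pf\Bigl(\sum_{\ell\in L}x_\ell\,(z_{\ell,1}\wedge z_{\ell,2})\Bigr)\equiv\sum_{B\subseteq L,\ |B|=r/2}\det Z[B]\prod_{\ell\in B}x_\ell.\]
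\end{theorem}

\begin{theorem}\label{thm:LMP}
Fix a constant $c>0$, let $W\ge1$, and suppose that $\bF$ has at least $r^{c+2}W$ elements.
In $\rO(mr^{\omega-1}\Lambda(W))$ field operations, a randomized test reports a set of feasible weights, which contains all of them with probability at least $1-r^{-c}$.
For each reported weight $k$, a parity base of weight exactly $k$ can then be constructed deterministically within the same bound.
\end{theorem}

A smaller field can be replaced by an extension, in which case operations are counted in the extension.

The test is again that of~\cite{SY2025}.
Choose values $\alpha_\ell$ independently and uniformly from a subset of $\bF$ of size at least $r^{c+2}W$.
Put $\gamma_\ell\coloneqq\alpha_\ell y^{w(\ell)}$, and for $R\subseteq L$ let
\[Y_R\coloneqq\sum_{\ell\in R}\gamma_\ell\,(z_{\ell,1}\wedge z_{\ell,2}).\]
When $|R|\le r$, one matrix product and a subtraction give $Y_R$ in $\rO(r^\omega\Lambda(W))$ operations.
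Hence $Y_L$ can be computed in $\rO(mr^{\omega-1}\Lambda(W))$ operations.
We apply the test of Section~\ref{sec:test} to $Y_L$.
By Theorem~\ref{thm:CGM}, the proof of Lemma~\ref{lem:test} applies with $r$ in place of $n$.

For the construction, we decide up to $r$ lines with each use of Theorem~\ref{thm:split}.
For $X\subseteq L$, let $\tilde Z_X$ be the $r\times2|X|$ matrix with columns $\gamma_\ell z_{\ell,1}$ and $z_{\ell,2}$ $(\ell\in X)$.
For disjoint sets $X,R\subseteq L$, define
\[K(X,R)\coloneqq\begin{pmatrix}Y_R&\tilde Z_X\\-\tilde Z_X^\top&O\end{pmatrix}.\]
Here $X$ holds the lines already chosen, and $R$ holds the undecided ones.

\begin{lemma}\label{lem:batch}
Suppose that $[y^k]\pf K(X,R)\ne0$, and let $P\subseteq R$ with $|P|\le r$.
Given $Y_R$ and $\det K(X,R)$, one can deterministically find $P'\subseteq P$ with
\[[y^k]\pf K(X\cup P',R\setminus P)\ne0\]
in $\rO(r^\omega\Lambda(W))$ field operations, together with $Y_{R\setminus P}$ and $\det K(X\cup P',R\setminus P)$.
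\end{lemma}

\begin{proof}
Since $K(X,R)$ is nonsingular, the columns of $\tilde Z_X$ are independent over $\bF(y)$, so $2|X|\le r$.
Compute $Y_{R\setminus P}=Y_R-Y_P$, and let $A\coloneqq K(X\cup P,R\setminus P)$, which has order at most $4r$.
Let $A'$ be the matrix of the same order that has the block $J\coloneqq\left(\begin{smallmatrix}0&-1\\1&0\end{smallmatrix}\right)$ on the two indices of each line of $P$, and is zero elsewhere.

Take the Schur complement in $A+A'$ of these blocks, each of which has determinant $1$.
The block of a line $\ell$ adds
\[\begin{pmatrix}\gamma_\ell z_{\ell,1}&z_{\ell,2}\end{pmatrix}J^{-1}\begin{pmatrix}\gamma_\ell z_{\ell,1}&z_{\ell,2}\end{pmatrix}^\top\equiv\gamma_\ell\,(z_{\ell,1}\wedge z_{\ell,2})\]
to the upper left $r\times r$ block, and changes nothing else.
The Schur complement is therefore $K(X,R)$, and $\det(A+A')\equiv\det K(X,R)$.

We can now apply Theorem~\ref{thm:split} to $A$ and $A'$, obtaining $S$.
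Since $\pf A'[S]\ne0$, the set $S$ consists of the index pairs of some lines of $P$, and $\pf A'[S]=\pm1$.
Let $P'$ consist of the other lines of $P$.
The principal submatrix of $A$ outside $S$ is exactly $K(X\cup P',R\setminus P)$, and the lemma follows.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:LMP}]
If $k$ is reported, then the hypothesis of Lemma~\ref{lem:batch} holds for $K(\emptyset,L)=Y_L$, whose determinant is known.
Apply the lemma $\lceil m/r\rceil$ times, until no line is undecided.
This takes $\rO(mr^{\omega-1}\Lambda(W))$ operations and yields $X$ with $[y^k]\pf K(X,\emptyset)\ne0$.
Both diagonal blocks of $K(X,\emptyset)$ are zero, so $\tilde Z_X$ must be square, and
\[\pf K(X,\emptyset)\equiv\pm\det\tilde Z_X\equiv\pm\,y^{w(X)}\det Z[X]\prod_{\ell\in X}\alpha_\ell.\]
Thus $X$ is a parity base of weight $k$.
\end{proof}

The same iteration can be started from any pair $(X,R)$, which gives the following fact.

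\begin{corollary}\label{cor:extend}
If $[y^k]\pf K(X,R)\ne0$, then there is a parity base $B$ of weight $k$ with $X\subseteq B\subseteq X\cup R$.
\end{corollary}

\subsection{Shortest Disjoint $\cS$-Paths}\label{sec:Mader}
Let $G=(V,E)$ be a simple graph on $n$ vertices, and let $\cS$ partition a set $T\subseteq V$ of \emph{terminals} into classes.
An \emph{$\cS$-path} joins two terminals of different classes and has no terminal in its interior.
An \emph{$\cS$-packing} is a family of vertex-disjoint $\cS$-paths.
It is \emph{perfect} if every terminal is covered, and its \emph{length} is its number of edges.
We use the unweighted algorithm of Cheung, Lau, and Leung.

\begin{theorem}[{\cite[Theorem~1.3]{CLL2014}}]\label{thm:CLL}
An $\cS$-packing with the maximum number of paths can be found with high probability in $\rO(n^\omega)$ operations in a finite field of sufficiently large polynomial size.
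\end{theorem}

\begin{theorem}\label{thm:Mader}
With high probability, one can find a perfect $\cS$-packing of minimum length, or conclude that no perfect $\cS$-packing exists, in $\rO(n^\omega)$ operations in a finite field of sufficiently large polynomial size.
\end{theorem}

\begin{proof}
We may assume that $|T|$ is even and positive.
We use Schrijver's linear representation~\cite{Schrijver2003}, with extra lines for unused vertices as in Yamaguchi's reduction~\cite{Yamaguchi2016}.
Following~\cite{SY2025}, we first determine the unused vertices.

Assign distinct elements $\theta\in\bF$ to the classes, and let $\xi_t\coloneqq(1,\theta)^\top\in\bF^2$ for each terminal $t$ in the class with value $\theta$.
Work in the quotient of $\bF^V\otimes\bF^2$ by the vectors $\mathbf 1_t\otimes\xi_t$ $(t\in T)$, which has dimension $r=2n-|T|$.
As coordinates, keep both entries $(a,b)$ at a nonterminal, and take $b-\theta a$ at a terminal.
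Let $e_1,e_2$ be the unit vectors of $\bF^2$.
Each edge $\{u,v\}$ gives a line $\{(\mathbf 1_u-\mathbf 1_v)\otimes e_i\mid i=1,2\}$ of weight $0$.
Each nonterminal $v$ gives a \emph{root line} $\{\mathbf 1_v\otimes e_i\mid i=1,2\}$ of weight $1$.

Consider a set $F$ of edges and a set $U$ of nonterminals, called \emph{roots}.
The vectors of the edges in $F$ are independent in $\bF^V\otimes\bF^2$ exactly when $F$ is a forest.
Modulo these vectors, one copy of $\bF^2$ remains for each component of $(V,F)$.
In that copy, a root contributes $e_1,e_2$ and a terminal $t$ contributes $\xi_t$.
Hence the lines of $F$ and $U$ form a parity base if and only if $F$ is a forest in which every component contains either
\begin{itemize}
\setlength{\itemsep}{0.5mm}
\item exactly one root and no terminal, or
\item no root and exactly two terminals, which belong to different classes.
\end{itemize}

In particular, a parity base with root set $U$ contains a perfect $\cS$-packing of $G-U$.
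Conversely, a perfect $\cS$-packing of length $\lambda$ covers $\lambda+\frac{|T|}2$ vertices.
Making all other vertices roots turns it into a parity base of weight $n-\lambda-\frac{|T|}2$.
Therefore, if $\mu$ is the minimum length, the largest feasible weight is $k^*=n-\mu-\frac{|T|}2$.
Moreover, if $U$ is the root set of a parity base of weight $k^*$, then $G-U$ has $\mu+\frac{|T|}2$ vertices.
Every perfect $\cS$-packing of $G-U$ then has length at most $\mu$, and is optimal.

Each column has at most two nonzero entries, so $Y_L$ can be formed in $\rO(n^2)$ operations.
With high probability, the test on $Y_L$ finds $k^*$, or correctly reports no feasible weight, in $\rO(n^\omega)$ operations.
There are at most $r$ root lines, so a single application of Lemma~\ref{lem:batch} decides all of them.
By Corollary~\ref{cor:extend}, the chosen roots form the root set $U$ of a parity base of weight $k^*$.
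Finally, Theorem~\ref{thm:CLL} finds a perfect $\cS$-packing of $G-U$.
\end{proof}

\subsection{Shortest Cycle Through Three Specified Vertices}
\begin{proof}[Proof of Corollary~\ref{cor:cycle}]
We use the reduction of~\cite[Section~4.4]{SY2025}.
Duplicate each of the three specified vertices, with both copies inheriting all its adjacencies, and let the two copies form a class of $\cS$.
A perfect $\cS$-packing has three paths, each class contains two of their ends, and no path has both ends in one class.
Thus every two classes are joined by exactly one path.
Identifying the copies turns the packing into a cycle of the same length through the three vertices.
Conversely, cutting such a cycle at the three vertices gives a perfect $\cS$-packing of the same length.
Theorem~\ref{thm:Mader} now applies to a graph on $n+3$ vertices.
\end{proof}

\end{document}
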